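# The working model in targeted estimation of a variable importance measure: a sharp threshold for consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chambaz, Neuvial and van der Laan estimate the importance of a continuous exposure by targeted minimum loss estimation (TMLE). Their algorithm starts from a whole distribution. A few of its features are estimated, and the rest is filled in by a working model chosen for convenience. We ask whether this choice matters asymptotically. The answer depends on the ratio $\kappa$ of the variance of the efficient influence curve under the working model to its true variance. If $0<\kappa<2$, the TMLE is efficient under conditions on the initial estimator alone. For every $\kappa>2$, and every true distribution at which one explicit moment is non-zero, some working model makes the TMLE inconsistent, although every estimated feature starts at its true value. Just above the threshold we compute the bias, which is quadratic in $\kappa-2$. The failure occurs with the three-point working model of the original article. An exponential fluctuation removes the threshold.

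## 1 Introduction

One observes $n$ independent copies of $O=(W,X,Y)\sim P_0$, where $W$ is a covariate, $Y$ is a response, and the exposure $X$ has an atom at the reference level $0$. Chambaz, Neuvial and van der Laan [1] measure the importance of $X$ by

$$\Psi(P)=\frac{E_P\{X(\theta(P)(X,W)-\theta(P)(0,W))\}}{E_P\{X^2\}},\qquad \theta(P)(X,W)=E_P(Y|X,W).$$

They estimate $\Psi(P_0)$ by TMLE [12], which repeatedly tilts an initial distribution $P_n^0$ along the efficient influence curve. Only some features of $P_n^0$ are learned from the data. The shape of the law of $X$ given $(W,X\neq0)$ is left to the user, and [1] recommends a law with three support points because it is fast to compute with. The law of $Y$ around its conditional mean must be filled in too.

Suppose that all the learned features are exactly right, and so is $\Psi(P_n^0)$. Can the remaining, arbitrary part of $P_n^0$ spoil the estimator? The consistency result of [1, Proposition 2] does not say, because its hypotheses concern the features *after* updating. We show that it can, and that the transition occurs when the working model doubles the variance of the efficient influence curve.

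To our knowledge, later work does not address this question. Díaz and Rosenblum [4] develop exponential fluctuations and compare fluctuations by simulation. Van der Laan [10] shows that one update suffices when the fluctuated component is estimated fast enough. Li and Gan [6] study the convergence of TMLE as an optimization algorithm; our counterexamples solve the estimating equation and are nonetheless biased. The closest positive result is due to Liu, Lopatto and Malenica [8]. They derive efficiency from conditions on the initial estimator, for weighted treatment effects and the universal least favorable path of [11]. Their exposure and response are binary, so no working model arises.

The mechanism has a counterpart in gradient descent with a large step, where oscillations grow until they have reduced the curvature [5, 2, 9]. We borrow from that literature, and from bifurcation theory along manifolds of equilibria [7], the idea of following the amplitude and the multiplier of the oscillation together.

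Section 2 defines working models and Section 3 the updating procedures. Section 4 states the results, and Section 5 applies them to the three-point model. The appendix contains the proofs.

We write $Pf=\int f\,dP$, $P_n$ for the empirical measure, $Z=\mathbf 1\{X=0\}$, and

$$g(P)=P(Z|W),\quad \mu(P)=P(X|W),\quad r(P)=\frac{\mu(P)}{g(P)},\quad \eta(P)=\theta(P)(0,\cdot),\quad \sigma^2(P)=PX^2 .$$

A subscript $0$ on a feature denotes its value at $P_0$, and $\psi_0=\Psi(P_0)$. A law consists of a marginal for $W$ and a *kernel*, the conditional law of $(X,Y)$ given $W=w$, defined for every $w$. The set $\mathcal M(C,c)$ contains the laws on $\{|X|,|Y|\le C\}$ with $g\geq c$ and $\sigma^2\geq c$, where $c>0$. We assume $P_0\in\mathcal M(C,c)$. "With high probability" means with probability tending to one as $n\to\infty$.

## 2 Working models and their dispersion

By [1, Proposition 1], $\Psi$ is pathwise differentiable. The two components of its efficient influence curve add up to

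$$D^\star(P)=\frac{(X-r(P)Z)(Y-\eta(P))-\Psi(P)X^2}{\sigma^2(P)}.\tag{1}$$

Conditioning on $W$ gives

$$\sigma^2(P)\,P_0D^\star(P)=\sigma_0^2(\psi_0-\Psi(P))+R(P),\qquad R(P)=P_0\{Z(\eta(P)-\eta_0)(r(P)-r_0)\}.\tag{2}$$

Set $D_0=D^\star(P_0)$ and assume $v=P_0D_0^2>0$.

We call a law $Q$ *faithful* if it has the same marginal of $W$ and the same $g,\mu,\eta,\sigma^2$ and $\Psi$ as $P_0$. Then $D^\star(Q)=D_0$, so $Q$ is an error-free starting point as far as (1) and (2) can tell. Its *dispersion* is

$$\kappa=QD_0^2/P_0D_0^2 .$$

Faithfulness does not determine $\kappa$, which involves conditional variances of $Y$ and higher moments of $X$.

## 3 The updating procedures

Write $D_k=D^\star(P_n^k)$ in this section only, and fix $\rho\in(0,1)$. The general procedure of [1, Section 3.2], which we call *linear*, is

$$dP_n^{k+1}=(1+\varepsilon_kD_k)\,dP_n^k,\qquad \varepsilon_k=\underset{|\varepsilon|\le\rho/\|D_k\|_\infty}{\arg\max}\ P_n\log(1+\varepsilon D_k).$$

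We call the bound on $|\varepsilon|$ the *cap*. The *exponential* procedure [12, 4] uses $dP_n^{k+1}\propto\exp(\varepsilon_kD_k)\,dP_n^k$, with $\varepsilon_k$ again chosen by maximum likelihood.

Let $\psi_n^k=\Psi(P_n^k)$. A random index $k_n$ is an *admissible stopping rule* if

$$P_nD^\star(P_n^{k_n})=o_P(n^{-1/2}),$$

which is the requirement of [1, Proposition 2]. The one-step estimator is $\psi_n^{\rm os}=\psi_n^0+P_nD^\star(P_n^0)$.

We study these exact iterations. The two-step variants and the re-estimation shortcut of [1, Sections 5.2 and 5.3] are different algorithms, and we make no claim about the numerical results obtained with them.

## 4 Convergence and asymptotics

### 4.1 Below the threshold

With norms in $L^2(P_0)$, let

$$\Delta_n=n^{-1/2}+\|\eta(P_n^0)-\eta_0\|_2+\|r(P_n^0)-r_0\|_2+|\sigma^2(P_n^0)-\sigma_0^2|+|\psi_n^0-\psi_0|.$$

**Proposition 1** (efficiency). *Let $P_n^0\in\mathcal M(C,c)$ have a kernel that is independent of the sample; its marginal may be the empirical one. Assume that $\Delta_n=o_P(1)$ and that $P_n^0D^\star(P_n^0)^2\to\kappa v$ in probability, with $\kappa>0$. Set $\omega=\kappa$ for the linear procedure and $\omega=1$ for the exponential one. Then, for each fixed $k$,*

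$$\psi_n^k-\psi_n^{\rm os}=\{(1-\omega)^k+o_P(1)\}(\psi_n^0-\psi_n^{\rm os}).\tag{3}$$

*If $\omega<2$, then with high probability $P_n^k$ converges geometrically in total variation to a solution of $P_nD^\star(P)=0$. Moreover $\sum_k|\varepsilon_k|=O_P(\Delta_n)$ and, for every admissible stopping rule,*

$$\psi_n^{k_n}=\psi_0+P_nD_0+O_P(\Delta_n^2)+o_P(n^{-1/2}).$$

*In particular, the TMLE is efficient if $\Delta_n=o_P(n^{-1/4})$.*

By (3), a linear update applies the one-step correction multiplied by $\kappa$. The likelihood scales the step by the true variance $v$, whereas the parameter responds with the working variance $\kappa v$. In the exponential procedure, the normalizing constant scales the step by the working variance, and the two cancel. That procedure is therefore efficient for every $\kappa>0$.

### 4.2 Above the threshold

Introduce

$$\beta=-\sigma_0^{-4}\,E_{P_0}\big\{r_0(W)\,\mathrm{Var}_{P_0}(Y|X=0,W)\,X^2\,(Y-\eta_0(W)-\psi_0X)\big\}.$$

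**Proposition 2** (inconsistency). *Assume $\beta\neq0$ and let $\kappa>2$. There is $b>0$ such that, for every large $L$, some faithful law $Q_L$ with bounded $(X,Y)$ and dispersion $\kappa$ has the following properties.*

*(i) It shares with $P_0$ the law of $(W,X)$, the whole regression function $\theta$, and the law of $Y$ given $(W,X=0)$. Its total variation distance to $P_0$ is $O(1/L)$.*

*(ii) For the linear procedure started at $P_n^0=Q_L$, admissible stopping rules exist, and each of them satisfies, with high probability,*

$$\mathrm{sign}(\beta)\,(\psi_n^{k_n}-\psi_0)\geq b/L^2 .$$

Here $L$ is fixed as $n\to\infty$, and the sample space is enlarged to $|Y|=O(L)$ so as to carry $Q_L$. Thus the threshold $2$ is sharp at every $P_0$ with $\beta\ne0$. Targeting starts from the true parameter value and moves both $\eta$ and $r$ away from the truth, so double robustness offers no protection.

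### 4.3 The bias near the threshold

Proposition 2 uses specially built working models. We now treat a given faithful $Q$.

For a function $f$ bounded away from $0$ and $\infty$, let $D(f)$, $\eta(f)$, $r(f)$ be the values of $D^\star,\eta,r$ at the law with density $f/Qf$ with respect to $Q$. Let $V(f)=fD(f)$. Primes denote Fréchet derivatives in the supremum norm. Define

$$S=V'(1)[D_0],\qquad h=S-\frac{Q(SD_0)}{QD_0^2}D_0,\qquad K(f)=-\frac{P_0\{D'(f)[V(f)]\}}{P_0D(f)^2},$$

$$\gamma=K'(1)[h],\qquad B=\frac{4\,P_0\{Z\,\eta'(1)[h]\,r'(1)[h]\}}{\gamma^2\sigma_0^2}.$$

We shall see that $K(1)=\kappa$, and that two nearly opposite updates leave a net drift in the direction $-h$. The condition $\gamma>0$ says that this drift reduces $K$.

**Proposition 3** (asymptotic bias). *There are $\delta_0,M>0$, depending only on $(C,c,\rho)$, such that the following holds. Let $Q\in\mathcal M(C,c)$ be faithful, with $v\geq c$, $\gamma\geq c$ and $\kappa=2+\delta$, where $0<\delta<\delta_0$. Let $P_n^0$ have the kernel of $Q$ and either the true or the empirical marginal of $W$. With high probability, the linear procedure converges in total variation to a solution $P_n^*$ of $P_nD^\star(P)=0$, and*

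$$\Big|\sum_k|\varepsilon_k|-\pi\sqrt{2/\gamma}\Big|\le M\delta,\qquad \Big\|\frac{dP_n^*}{dP_n^0}-1+\frac{2\delta}{\gamma}h\Big\|_\infty\le M\delta^2,$$

$$|\Psi(P_n^*)-\psi_0-B\delta^2|\le M\delta^3 .$$

*The last bound also holds, with high probability, for $\psi_n^{k_n}$ under any admissible stopping rule.*

The total step length therefore jumps at $\kappa=2$, from $O_P(n^{-1/2})$ to about $\pi\sqrt{2/\gamma}$. It is finite on both sides, so the summability condition of [1, Lemma 4] does not detect the failure.

We leave aside the case $\kappa=2$. We also do not claim that every working model with $\kappa>2$ produces a bias.

## 5 Application to the three-point working model

Consider the following $P_0$, which has no covariate.

- With probability $1/2$, $X=0$ and $Y=\sqrt\tau\,\xi$, where $\xi$ equals $2$ or $-1/2$ with probabilities $1/5$ and $4/5$.
- Otherwise $X$ has density $3(1-x)^2$ on $(0,1)$, and $Y=\pm X$ with equal probabilities.

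Here $E(Y|X)=0$, so $\psi_0=0$. Let $Q$ differ from $P_0$ only in that, given $X\neq0$, the exposure equals $1/8$, $1/4$, $1$ with probabilities $12/35$, $21/35$, $2/35$.

Both conditional laws of $X$ have mean $1/4$ and second moment $1/10$. Hence $Q$ is faithful, and it has the true law of $Y$ given $X$. Since $70P_0X^4=1$ and $70QX^4=2+87/1024$,

$$\kappa=\frac{2+87/1024+35\tau/16}{1+35\tau/16}.$$

This exceeds $2$ exactly when $\tau<\tau_*=87/2240$.

**Corollary 1.** *Start from $Q$ and use an admissible stopping rule. The exponential TMLE is efficient for all $\tau>0$, and the linear TMLE is efficient for $\tau>\tau_*$. For every $\tau<\tau_*$ close enough to $\tau_*$, the linear TMLE exceeds a positive constant with high probability. The Wald test based on the estimated influence curve then rejects the true hypothesis $\psi_0=0$ with probability tending to one.*

In [1, Lemma 5] the three support points are observed values. Corollary 1 remains true if ours are replaced by the nearest observed values, with weights adjusted to preserve the two moments.

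## A Appendix

### A.1 Miscellanea

Let $\mathcal B$ be the space of bounded measurable functions, with the supremum norm. Fix a reference law $P\in\mathcal M(C,c)$. The law $P_f$ with density $f/Pf$ has features

$$\eta(f)=\frac{P(fZY|W)}{P(fZ|W)},\quad r(f)=\frac{P(fX|W)}{P(fZ|W)},\quad \sigma^2(f)=\frac{P(fX^2)}{Pf},\quad \psi(f)=\frac{P\{fX(Y-\eta(f))\}}{P(fX^2)}.$$

These maps, $D(f)=D^\star(P_f)$ and $V(f)=fD(f)$ are built from bounded linear maps, products and reciprocals. They are therefore smooth on positive $f$ bounded away from zero. On $\|f-1\|\le1/2$, their derivatives of each order are bounded in terms of $(C,c)$. Note that $\eta(f)$ and $r(f)$ involve only the kernel of $P$.

Pathwise differentiability reads $\psi'(f)[fs]=P_f\{D(f)s\}$. At $f=1$, differentiation gives

$$\eta_s:=\eta'[s]=\frac{P(Z(Y-\eta)s|W)}{g},\qquad r_s:=r'[s]=\frac{P((X-rZ)s|W)}{g},$$

$$D'[s]=-\sigma^{-2}\big\{P((X^2-\sigma^2)s)\,D+P(Ds)\,X^2+r_sZ(Y-\eta)+\eta_s(X-rZ)\big\}.\tag{4}$$

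If the reference law is a faithful $Q$, then $R(P_f)$ vanishes to second order at $f=1$, and (2) gives

$$P_0D(1)=0,\qquad P_0\{D'(1)[s]\}=-Q(D_0s).\tag{5}$$

In particular $K(1)=\kappa$.

In the proofs of the propositions, the reference law is $P_n^0$. We write $P_n^k=P_{f_k}$ with $f_0=1$, and $d(f)=P_nD(f)$.

The law of large numbers holds uniformly over any totally bounded subset of $\mathcal B$. The next lemma supplies such sets, so that no entropy assumption is needed.

**Lemma 1.** *Let $\Theta\subset\mathbb R^2$ be bounded, let $\chi_0\in\mathcal U\subset\mathcal B$, and let $G:\Theta\times\mathcal U\to\mathcal B$ be bounded and Lipschitz. Let $\mathcal K_\Lambda$ be the set of endpoints $\chi_k$ of all finite sequences*

$$\chi_{i+1}=\chi_i+\lambda_iG(\vartheta_i,\chi_i),\qquad \chi_i\in\mathcal U,\ \ \vartheta_i\in\Theta,\ \ \lambda_i\geq0\ \ (i<k),\qquad \sum_{i<k}\lambda_i\le\Lambda .$$

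*Then $\mathcal K_\Lambda$ is totally bounded for every finite $\Lambda$.*

*Proof.* Let $\nu$ be Kuratowski's measure of non-compactness [3, §7]. It is homogeneous, subadditive for sums of sets, and unchanged by taking convex hulls. It vanishes exactly on totally bounded sets. Cut a sequence where its total length reaches $t$, shortening one step if necessary. This shows

$$\mathcal K_{t+s}\subset\mathcal K_t+s\,\mathrm{conv}\big(\{0\}\cup G(\Theta\times(\mathcal K_{t+s}\cap\mathcal U))\big).$$

If $\ell$ is the Lipschitz constant, then $\nu(\mathcal K_{t+s})\le\nu(\mathcal K_t)+s\ell\,\nu(\mathcal K_{t+s})$, and all terms are finite. Take $s\ell<1$ and argue by induction from $\mathcal K_0=\{\chi_0\}$. ∎

### A.2 Proof of Proposition 1

Let $\Gamma(f)=\psi(f)+d(f)$, so that $\Gamma(1)=\psi_n^{\rm os}$. Write $\eta,r,\sigma^2,\psi$ for the initial features.

**The starting point.** The function $(X-rZ)(Y-\eta)-(X-r_0Z)(Y-\eta_0)$ has $P_0$-mean $R(P_n^0)=O(\Delta_n^2)$ and $L^2(P_0)$-norm $O(\Delta_n)$. Chebyshev's inequality, applied conditionally on the kernel, gives

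$$\Gamma(1)=\psi_0+(\psi-\psi_0)\Big(1-\frac{P_nX^2}{\sigma^2}\Big)+\frac{\sigma_0^2}{\sigma^2}P_nD_0+O_P(\Delta_n^2)=\psi_0+P_nD_0+O_P(\Delta_n^2).\tag{6}$$

Hence $d(1)=O_P(\Delta_n)$. Similarly $P_nD(1)^2\to v$ in probability.

Take $s=V(1)$ in (4). By (1), each of $r_s$ and $\eta_s$ is a combination, with bounded coefficients, of two bounded functions of $W$ determined by the kernel. For such a function $\varphi$,

$$P_0\{\varphi Z(Y-\eta)\}=P_0\{\varphi Z(\eta_0-\eta)\},\qquad P_0\{\varphi(X-rZ)\}=P_0\{\varphi Z(r_0-r)\},$$

so the corresponding empirical means are $O_P(\Delta_n)$. Therefore

$$\Gamma'(1)[V(1)]=O_P(\Delta_n),\qquad d'(1)[V(1)]=-\kappa v+o_P(1).\tag{7}$$

**The iteration.** Let $d_k=d(f_k)$, and suppose that $\|f_k-1\|+|d_k|\le c_0$ for a small $c_0$. The two log-likelihoods are concave, with score equations

$$d_k=\varepsilon\,P_n\frac{D(f_k)^2}{1+\varepsilon D(f_k)}\quad\text{(linear)},\qquad d_k=\frac{P_{f_k}\{D(f_k)e^{\varepsilon D(f_k)}\}}{P_{f_k}e^{\varepsilon D(f_k)}}\quad\text{(exponential)}.$$

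Their solutions are $d_k/P_nD(f_k)^2+O(d_k^2)$ and $d_k/P_{f_k}D(f_k)^2+O(d_k^2)$ respectively, and the cap is inactive. In both cases $f_{k+1}=f_k+\varepsilon_kV(f_k)+O(\varepsilon_k^2)$. By (7),

$$d_{k+1}=\{1-\omega+O(\|f_k-1\|+|d_k|)+o_P(1)\}\,d_k,\tag{8}$$

where the $o_P(1)$ term does not depend on $k$.

For fixed $k$, it follows that $d_k=\{(1-\omega)^k+o_P(1)\}d_0$ and

$$f_k=1+\Big(\sum_{i<k}\varepsilon_i\Big)V(1)+O(d_0^2),\qquad \Gamma(f_k)=\Gamma(1)+O_P(\Delta_n|d_0|).\tag{9}$$

Since $\psi_n^k=\Gamma(f_k)-d_k$, this proves (3).

If $\omega<2$, fix $\lambda\in(|1-\omega|,1)$ and take $c_0$ small. With high probability, induction in (8) gives $|d_k|\le\lambda^k|d_0|$ and $\|f_k-1\|=O(|d_0|)$ for all $k$. So $f_k$ converges geometrically, $\sum|\varepsilon_k|=O(|d_0|)$, and (9) holds uniformly in $k$. Combining it with (6) completes the proof. ∎

### A.3 Proof of Proposition 2

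**The working model.** Let $\alpha=\kappa-1>1$. Choose $c_1>0$ so that $A=\{|X|\geq c_1\}$ has positive probability, and set $s=\alpha v/P_0(A)$. Independently of $O\sim P_0$, let $\xi$ equal $L$ with probability $s/(L(L+1))$, equal $-1$ with probability $s/(L+1)$, and equal $0$ otherwise. Then $E\xi=0$ and $E\xi^2=s$.

Let $Q=Q_L$ be the law obtained by adding $\sigma_0^2\xi/X$ to $Y$ on $A$. This operation adds $\xi\mathbf 1_A$ to $D_0$. Hence $Q$ is faithful, has dispersion $\kappa$, and satisfies (i).

For large $L$, the law $Q$ is carried by two disjoint sets:

- the *bulk* $\{|Y|\le C+\sigma_0^2/c_1\}$, which contains all the data;
- the *tail* $\mathcal T$, the image of $A\cap\{|Y|\le C\}$ under the shift with $\xi=L$.

We restrict all functions to their union. On the tail, $Z=0$ and $D_0=L+O(1)$. Its mass is $Q(\mathcal T)=\alpha v/(L(L+1))$, and its conditional mass given $W$ is $O(L^{-2})$.

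**Rescaling.** Write $f=e^{\phi/L}$ on the bulk and $f=e^\phi$ on the tail. Let $U(\phi)$ equal $D(f)$ on the bulk and $D(f)/L$ on the tail, and let $a(\phi)=\alpha Q(f|\mathcal T)$. The following expansions in $1/L$ hold uniformly on bounded sets of $\phi$, together with their derivatives of any fixed order.

By the formulas of Section A.1, $\eta(f)$, $r(f)$ and $\sigma^2(f)$ are within $O(1/L)$ of their true values. Also

$$L\,Q_fD_0=L\,Q\{(f-1)D_0\}/Qf=P_0(\phi D_0)+v(a(\phi)-\alpha)+O(1/L).$$

Identity (2), with the two laws exchanged, gives $\psi(f)-\psi_0=Q_fD_0+O(L^{-2})$. Applying (2) again, and then (1), we get

$$L\,P_0D(f)=-P_0(\phi D_0)-v(a(\phi)-\alpha)+O(1/L),\qquad U(\phi)=U_0+O(1/L),\tag{10}$$

where $U_0$ equals $D_0$ on the bulk and $1$ on the tail.

Set $u=L\varepsilon$. Since $\|D(f)\|_\infty$ is $O(L)$ and at least $L+O(1)$, the cap on $|u|$ lies between a positive constant and $(1+\rho)/2$. The update $T_u$ adds $L\log(1+uU/L)$ to $\phi$ on the bulk, and $\log(1+uU)$ on the tail.

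**Control of all iterates.** Let $\Phi_t$ be the flow of the vector field $U$; this is a rescaled universal least favorable path [11]. By (10), $\Phi_t\phi=\phi+tU_0+O(1/L)$ for bounded $(t,\phi)$, with derivatives. The maps $T_u$ and $\Phi_u$ agree to first order at $u=0$. Taylor's formula in $u$ therefore gives

$$\Phi_{-t-u}T_u\Phi_t\chi=\chi+u^2G(t,u,\chi),\qquad G=\frac{\log(1+u)-u}{u^2}\mathbf 1_{\mathcal T}+O(1/L),\tag{11}$$

with $G$ Lipschitz for bounded $(t,\chi)$ and $|u|\le(1+\rho)/2$.

Let $t_k=\sum_{i<k}u_i$, $q_k=\sum_{i<k}u_i^2$ and $a_k=a(\phi_k)$. Choose $\Lambda$ so that

$$0\le q/4\le\alpha t-t^2/2+\alpha+1\quad\Longrightarrow\quad \max(|t|,q)\le\Lambda.$$

Let $N$ be the first index with $\max(|t_N|,q_N)>\Lambda$. The points $\chi_k=\Phi_{-t_k}\phi_k$ satisfy $\chi_0=0$ and $\chi_{k+1}=\chi_k+u_k^2G(t_k,u_k,\chi_k)$. By induction, for $k\le N$ and large $L$, we have $|t_k|,q_k\le\Lambda+1$, and $\chi_k$ is bounded by a constant independent of $L$. By (11), $\chi_k=O(1/L)$ on the bulk. Thus

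$$\phi_k=t_kD_0+O(1/L)\quad\text{on the bulk.}\tag{12}$$

For fixed $L$, Lemma 1 places all these $\chi_k$, hence all these $\phi_k$, in a deterministic compact set. The functions

$$\log f_k,\qquad D(f_k),\qquad D(f_k)^2,\qquad \int_0^1D'(f_k+\lambda\varepsilon_kV(f_k))[V(f_k)]\,d\lambda$$

depend continuously on $(\phi_k,u_k)$. With high probability, their $P_n$- and $P_0$-means therefore differ by at most $L^{-3}$, simultaneously for all $k\le N$. We work on this event.

By (12), the shift with $\xi=-1$ changes $\phi_k$ by $-t_k+O(1/L)$. Hence the $Q$-integral of $\phi_k$ over the bulk is $P_0\phi_k-\alpha vt_k/L+O(L^{-2})$. Expanding $Qf_k=1$ to second order yields

$$L^2P_0\log f_k=v\{\alpha t_k-t_k^2/2+\alpha-a_k\}+O(1/L).$$

Within the cap, each one-dimensional log-likelihood has second derivative $-v+O(1/L)\le-v/2$. Step $i$ therefore gains at least $v\varepsilon_i^2/4$. Summing,

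$$q_k/4\le\alpha t_k-t_k^2/2+\alpha-a_k+O(1/L)\qquad(k\le N).\tag{13}$$

Since $a_k>0$, the choice of $\Lambda$ forces $N=\infty$.

Let $x_k=L\,d(f_k)/v$. Whenever the cap is inactive, the score equation gives $x_k=u_k(1+O(1/L))$. As $\sum u_k^2\le\Lambda$, we get $x_k\to0$, so admissible stopping rules exist.

**Escape from the starting point.** On the bulk, $\phi_{k+1}-\phi_k=u_kD_0+O(|u_k|/L)$. Also $a_{k+1}=a_k\{1+u_k(1+O(1/L))\}$. By (10) and its derivative,

$$x_{k+1}=x_k-u_k\{1+a_k+O(1/L)\}.$$

Fix $\lambda\in(1,\alpha)$. Choose $c_2>0$, independent of $L$ and below the cap, with $\alpha(1-4c_2/(\lambda-1))>\lambda$.

Suppose that $|u_i|\le c_2$ for all $i<k$. We claim that $|x_{i+1}|\geq\lambda|x_i|$ for all $i<k$. If this holds before index $i$, then $\sum_{j<i}|u_j|\le2c_2/(\lambda-1)$, so $a_i\geq\alpha(1-4c_2/(\lambda-1))$. For large $L$, it follows that $|x_{i+1}|=(a_i+O(1/L))|x_i|\geq\lambda|x_i|$, proving the claim. Consequently,

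$$|x_k|<|x_0|\quad\Longrightarrow\quad q_k\geq c_2^2.\tag{14}$$

**The bias.** Let $k=k_n$ be admissible. Since $\sqrt nP_nD_0$ has a non-degenerate normal limit, $|x_k|<|x_0|\le L^{-2}$ with high probability. Then (10) and (12) give $\alpha-a_k=t_k+O(1/L)$. By (13) and (14), $c_2^2/4\le\kappa t_k+O(1/L)$, so $t_k\geq c_2^2/(5\kappa)$.

Finally, (12) gives $\eta(f_k)-\eta_0=t_k\dot\eta/L+O(L^{-2})$ and $r(f_k)-r_0=t_k\dot r/L+O(L^{-2})$, where

$$\dot\eta=-r_0\,\mathrm{Var}_{P_0}(Y|X=0,W)/\sigma_0^2,\qquad \dot r=P_0(XD_0|W)/g_0 .$$

We have $P_0(Z\dot\eta\dot r)=\beta$ and $P_0D(f_k)=O(L^{-3})$. Hence (2) yields

$$\sigma_0^2(\psi_n^k-\psi_0)=\beta t_k^2L^{-2}+O(L^{-3}),$$

which proves (ii). ∎

### A.4 Proof of Proposition 3

Constants in $O(\cdot)$ depend only on $(C,c,\rho)$. Since $\delta$ is fixed as $n\to\infty$, each $o_P(1)$ term is at most $\delta^3$ with high probability.

**Amplitude and multiplier.** With high probability, the implicit function theorem defines, on a fixed ball around $1$, a root $\varepsilon=e(f)$ of the linear score equation. Its derivatives are bounded, it lies within the cap, and $e(f)$ is $d(f)$ times a smooth positive factor. The update is $Tf=f+e(f)V(f)$. Put

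$$m(f)=-1-\int_0^1e'(f+te(f)V(f))[V(f)]\,dt,\qquad y(f)=\tfrac12\{m(f)m(Tf)-1\}.$$

Then, exactly,

$$e(Tf)=-m(f)e(f),\qquad e(T^2f)=(1+2y(f))e(f).\tag{15}$$

The score equation also shows that

$$m(f)=-1-\frac{d'(f)[V(f)]}{P_nD(f)^2}+d(f)\,\widetilde m(f),$$

where $\widetilde m$ is smooth with bounded derivatives.

The kernel is that of $Q$. So the derivatives of $D$ at $1$, in fixed directions, differ from their counterparts under $Q$ only through finitely many empirical means. By (5) and the law of large numbers, at $f=1$ and up to $o_P(1)$,

$$V=D_0,\quad V'[V]=S,\quad e=0,\quad e'[D_0]=-\kappa,\quad e'[h]=0,\quad m=1+\delta,\quad m'[h]=\gamma .$$

Thus $T'[D_0]=-(1+\delta)D_0$, $T'[h]=h$ and $y'=\frac m2(m'+m'T')$, again up to $o_P(1)$. It follows that

$$y(1)=\delta+O(\delta^2),\qquad y'(1)[D_0]=O(\delta),\qquad y'(1)[S]=\gamma+O(\delta).\tag{16}$$

Moreover $\sqrt n\,d(1)$ has a non-degenerate normal limit. With the true marginal this is immediate. With the empirical marginal, $d(1)=P_n\{D_0-Q(D_0|W)\}+o_P(n^{-1/2})$. The variance is positive because $D_0$ is not a function of $W$: otherwise $P_0(ZD_0|W)=0$ would force $D_0=0$. In particular $e(1)\neq0$ with high probability.

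**Two consecutive updates.** Work on the ball $\|f-1\|\le M_1\delta$, with $M_1\geq1$ to be chosen and $M_1\delta$ small. There, $\zeta=|e|+|y|=O(M_1\delta)$.

From $1+2y=m^2+me\,m'[V]+O(e^2)$ we get $m-1=y-\frac12e\,m'[V]+O(\zeta^2)$. Since $T^2f-f=eV(f)-meV(Tf)$,

$$T^2f-f=-eyD_0-e^2(S-pD_0)+O(M_1\delta|e|\zeta),\tag{17}$$

where $p=\frac12m'(1)[V(1)]$ is bounded. By (16),

$$y(T^2f)-y(f)=-\gamma e^2+O(M_1\delta|e|\zeta).\tag{18}$$

**A half-turn in the complex plane.** Set

$$e_j=e(f_{2j}),\qquad y_j=y(f_{2j}),\qquad x_j=\sqrt{\gamma/2}\,|e_j|,\qquad z_j=y_j+\mathrm ix_j .$$

While $f_{2j}$ is in the ball, (15) and (18) combine into

$$z_{j+1}=z_j\{1+2\mathrm ix_j(1+O(M_1\delta))\},$$

where the error term is complex. By (15), $x_j$ stays positive, so $0<\arg z_j<\pi$. Taking principal logarithms,

$$\log z_{j+1}-\log z_j=2\mathrm ix_j(1+O(M_1\delta)).\tag{19}$$

The imaginary part shows that $\arg z_j$ increases and that $\sum x_j\le2$. The real part then gives $|z_j|=\delta(1+O(M_1\delta))$.

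By (17), the total displacement up to and including a first exit from the ball is at most $M_2\delta$, with $M_2\geq1$ independent of $M_1$. Choose $M_1=2M_2$, and then $\delta_0$ small. No exit occurs, and $f_k$ converges uniformly to some $f_*$ with $e(f_*)=0$.

The limit of $z_j$ is real and non-zero, and its argument is positive. That argument is therefore $\pi$, so $y_j\to-\delta+O(\delta^2)$. As $\arg z_0=O(\delta^2)$, (19) gives $\sum2x_j=\pi+O(\delta)$. Since $|\varepsilon_{2j+1}|=(1+O(\delta))|e_j|$, the first bound follows.

Summing (18) gives $\gamma\sum e_j^2=2\delta+O(\delta^2)$. Summing (17) then gives

$$f_*-1=-(2\delta/\gamma)h+tD_0+O(\delta^2)$$

for some $t=O(\delta)$. But $0=e(f_*)=-\kappa t+O(\delta^2)$, which proves the second bound.

**The bias.** We have $f_{k+1}=f_k+|\varepsilon_k|G(\vartheta_k,f_k)$ for bounded $\vartheta_k\in\mathbb R^2$ and the deterministic map

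$$G(\vartheta,f)=f\{\vartheta^{(1)}(X-r(f)Z)(Y-\eta(f))+\vartheta^{(2)}X^2\}.$$

By Lemma 1 and the first bound, $D(f_*)$ lies in a deterministic totally bounded set. Since $P_nD(f_*)=0$, we get $P_0D(f_*)=o_P(1)$. The second bound gives

$$\eta(f_*)-\eta_0=-\frac{2\delta}\gamma\eta_h+O(\delta^2),\qquad r(f_*)-r_0=-\frac{2\delta}\gamma r_h+O(\delta^2).$$

Substituting in (2) proves the third bound.

Lastly, let $k_n$ be admissible and $j=\lfloor k_n/2\rfloor$. With high probability, $x_j<x_0=O(\delta^3)$. By (15) and the monotonicity of the argument, this forces $y_j<0$, so $\pi-\arg z_j=O(\delta^2)$. Then (19) and (17) give $\|f_{k_n}-f_*\|=O(\delta^3)$. ∎

### A.5 Proof of Corollary 1

The efficiency statements follow from Proposition 1. For the rest, by Proposition 3 and continuity in $\tau$, it suffices to show that $\gamma>0$ and $B>0$ at $\tau=\tau_*$.

Here $g=1/2$, $r=1/4$, $\sigma^2=1/20$ and $D_0=HY/\sigma^2$, where $H=X-rZ$. Formula (4) gives $r_{D_0}=0$, $\eta_{D_0}=-r\tau/\sigma^2$ and

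$$\sigma^4h=J+r\tau H,\qquad J=H^2Y^2-\lambda_1X^2-\lambda_2HY,$$

where

$$\lambda_1=\frac{Q(H^2Y^2)}{\sigma^2}=\frac{1111}{1792}<\frac23,\qquad \lambda_2=\frac{Q(H^3Y^3)}{Q(H^2Y^2)}.$$

Note that $Qh=Q(HYh)=0$.

**The sign of $\gamma$.** Let $\widetilde D(f)=\sigma^2(f)D(f)$ and $R(f)=R(Q_f)$. Differentiating (2) shows that $K(f)$ equals

$$\frac{(\sigma^2/\sigma^2(f))\,Q_f\widetilde D(f)^2-\sigma^2(f)\,R'(f)[V(f)]}{P_0\widetilde D(f)^2}$$

plus a smooth multiple of $P_0D(f)$. By (5), the latter term has zero derivative at $1$ along $h$.

We have $\widetilde D'[h]=-r_hZY-\eta_hH$, whose product with $HY$ has mean $r\tau\,Q(Hh)$ under both $Q$ and $P_0$. Also $R'(1)=0$ and $\sigma^2R''(1)[h,D_0]=-r\tau\,Q(Hh)$. With $\kappa=2$, the quotient rule gives

$$\gamma\,P_0(H^2Y^2)=Q\{(H^2Y^2-\lambda_1X^2)h\}+(2+1-4)\,r\tau\,Q(Hh)=\frac{QJ^2-r^2\tau^2QH^2}{\sigma^4}.$$

The atom at $X=1$ gives $QJ^2\geq(1-\lambda_1)^2/35>1/315$. On the other hand, $r^2\tau^2QH^2\le\tau_*^2/16<10^{-4}$. Hence $\gamma>0$.

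**The sign of $B$.** Since $70QX^5>2$ and $70QX^3<3$,

$$\sigma^4g\,r_h=Q(X^5-\lambda_1X^3)+r\tau\sigma^2>0 .$$

Let $m_3=E(Y^3|X=0)=\frac32\tau^{3/2}$. Then $\lambda_2=-gr^3m_3/Q(H^2Y^2)$ and $Q(H^2Y^2)=QX^4+gr^2\tau$, so

$$\sigma^4\eta_h=r^2m_3+\lambda_2r\tau=r^2m_3\,\frac{QX^4}{Q(H^2Y^2)}>0 .$$

Thus $B>0$. The estimated influence curve is uniformly bounded, so the Wald statistic diverges.

**Observed support points.** The nearest observed values converge to $1/8,1/4,1$, and the adjusted weights converge to the stated positive ones. The initial law remains faithful, and all its moments converge to those of $Q$.

A fixed or independent kernel was used in Sections A.2 and A.4 only to control the derivatives at $f=1$ and empirical means. Without a covariate, the derivatives that occur are smooth functions of finitely many moments. Moreover, $D(f)$ and its derivatives lie in the span of $XY,X,ZY,Z,X^2$, with bounded coefficients. Both proofs therefore apply. ∎
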